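\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{question}{Open Problem}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\vr}{\mathrm{vr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\ICMI}{\mathrm{ICMI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dkl}[2]{D_{KL}(#1\,\|\,#2)}

\title{Volume Ratio and the Information Needed\\ for Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
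Livni showed that a learner with excess risk $\epsilon$ for stochastic convex optimization over the Euclidean ball of $\R^d$ must reveal $\tilde\Omega(d/(\epsilon^5m^6))$ nats about its $m$ examples, even when information is counted one example at a time. We raise this bound to the optimal $\Omega(d/(m\epsilon^2))$ and prove it for every norm. For small $\epsilon$ we prove the stronger bound $\Omega(d\,\vr^2/(m\epsilon^2))$, where $\vr$ is the volume ratio of the norm. When the isometry group of the norm is irreducible and $\epsilon\le1/d$, we give a learner that attains this order for all convex Lipschitz losses. This determines the information complexity at high accuracy, up to universal constants, for all symmetric norms and all unitarily invariant matrix norms. In the Euclidean case we also determine the conditional mutual information in every dimension.
\end{abstract}

\section{Introduction}

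A learner whose output says little about its training sample cannot overfit that sample. For a bounded loss, a sample $S=(z_1,\dots,z_m)$ and an output $w_S$, Xu and Raginsky \cite{XR} made this precise:
\begin{equation}\label{eq:xr}
\text{expected generalization gap}=O\Big(\sqrt{I(w_S;S)/m}\Big).
\end{equation}
Later bounds use the individual terms $I(w_S;z_i)$ \cite{BZV} or the conditional mutual information (CMI) \cite{SZ}. Such bounds explain learning only where an accurate learner can keep these quantities small.

Livni \cite{Liv} showed that stochastic convex optimization (SCO) over the Euclidean ball is a problem where it cannot. The sample complexity is independent of the dimension, yet excess risk $\epsilon$ forces $\sum_iI(w_S;z_i)=\tilde\Omega(d/(\epsilon^5m^6))$ on some instance. At the optimal sample size $m\asymp\epsilon^{-2}$ this is $\tilde\Omega(d/m^{7/2})$, whereas rounding the output to a net gives an upper bound of $O(d\log m)$.

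\paragraph{The role of geometry:}
An SCO problem comes with a norm, which measures both the domain and the Lipschitz constant. The Euclidean theorem leaves open whether some other norm allows learning with less information, and which norms demand more. We therefore ask:
\begin{center}
Which property of a norm determines how much information a convex learner must reveal?
\end{center}
We first show that every norm requires $\Omega(d/(m\epsilon^2))$ nats, which is the exact order in the Euclidean case. We then show that at high accuracy the requirement grows with the square of the \emph{volume ratio}, which compares the unit ball with the largest ellipsoid inside it. For norms with enough symmetry we prove a matching upper bound. None of these information bounds loses a logarithmic factor.

\subsection{Related Work}

The strongest previous improvement of Livni's theorem is due to Feldman, Lyu and Talwar \cite{FLT}. They prove the tight bound $I(w_S;S)=\Omega(d/(m\alpha^2))$ for estimating $d$ Boolean means with average error $\alpha$. This gives $\Omega(d/(m\epsilon))$ for Livni's quadratic loss. Their argument also adapts to Euclidean Lipschitz losses, so we do not claim the Euclidean rate for the total information $I(w_S;S)$ as new. Our lower bounds apply to the smaller quantity $\sum_iI(w_S;z_i)$ that appears in Livni's theorem, and to arbitrary norms.

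For CMI, Attias et al.\ \cite{ADHLR} prove a Euclidean lower bound of $\Omega(1/\epsilon^2)$ when $d\gtrsim m^2\log m$. Voitovych et al.\ \cite{VHADLR} trace training examples in $\ell_p$ geometries. Yueksel \cite{Yue} obtains $\Omega(m)$ when $d\gtrsim m\asymp\epsilon^{-2}$, even for loss differences. Our CMI bound assumes no relation between $d$, $m$ and $\epsilon$.

Our lower bounds are fingerprinting arguments \cite{BUV}, in the form based on scores and exponential tilts \cite{CWZ,KMS,LT}. The PCA bound of \cite{FLT} likewise combines a Gaussian prior, the score and the Donsker--Varadhan inequality. The second-moment argument in Lemma~\ref{lem:info}(b) follows \cite{ADHLR,Yue}. What we add is a construction of hard instances from volume estimates alone. Volume was used earlier for lower bounds under pure differential privacy \cite{HT}.

Upper bounds on information follow from the private optimizers of Gopi et al.\ \cite{GLL,GLLST}. They are optimal in the Euclidean case, but can be polynomially suboptimal for symmetric norms (Section~\ref{sec:discussion}). Our learner combines objective perturbation \cite{CMS} with the exponential mechanism \cite{MT}. Its analysis splits the loss into a linear part and a nonnegative remainder, as Carmon, Livni and Yehudayoff \cite{CLY} did for empirical risk minimization. The perturbation comes from an eigenvalue estimate of reverse Faber--Krahn type. Naor \cite{Naor} conjectured such an estimate and proved special cases, and Gunes and Naor \cite{GN} proved it for unitarily invariant norms. We know of no reference in the generality we need, so we prove it here, using the small-ball method of Kuelbs and Li \cite{KL} and Li and Linde \cite{LL}.

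\section{Setup and Main Results}

Let $X=(\R^d,\|\cdot\|)$ be a normed space with unit ball $\W$. The dual norm is $\|\cdot\|_*$, and its unit ball is the polar body $\W^\circ$. We write $|\cdot|$ and $B$ for the Euclidean norm and ball. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ hides only such constants.

A \emph{loss} is a measurable function $f:\R^d\times\Z\to\R$ that is convex and $1$-Lipschitz for $\|\cdot\|$ in its first argument. A loss given only on $\W$ extends to $\R^d$ with these properties. We may assume $f(0,z)=0$. For a distribution $D$ on $\Z$ and $S\sim D^m$, put
\[
L_D(w)=\E_{z\sim D}f(w,z),\qquad L_S(w)=\frac1m\sum_{i=1}^mf(w,z_i),\qquad \Delta_D(w)=L_D(w)-\min_{\W}L_D .
\]

\paragraph{Learnability}
An \emph{$(m,\epsilon)$-learner} for $f$ is a randomized map $S\mapsto w_S\in\W$ with $\E\Delta_D(w_S)\le\epsilon$ for every $D$. We impose no computational restrictions.

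\paragraph{Information Theory}
Information is measured in nats. To define CMI, draw an array $Z=(z_i^0,z_i^1)_{i\le m}$ of independent examples and independent fair bits $U_1,\dots,U_m$, and train on $z_i=z_i^{U_i}$. Let
\[
\CMI=I(w_S;U\mid Z),\qquad \ICMI=\sum_{i=1}^m I(w_S;U_i\mid z_i^0,z_i^1).
\]
The chain rule and data processing give
\begin{equation}\label{eq:order}
\ICMI\le\sum_{i=1}^m I(w_S;z_i)\le I(w_S;S),\qquad \ICMI\le\CMI\le I(w_S;S).
\end{equation}
The \emph{information complexity} of $X$ is
\[
\mathcal I_X(m,\epsilon)=\sup_f\ \inf_{(m,\epsilon)\text{-learners for }f}\ \sup_D\ I(w_S;S).
\]
We use the Donsker--Varadhan inequality in the form $\E h(a,b)\le I(a;b)+\ln\E e^{h(a,b')}$, where $b'$ is a copy of $b$ that is independent of $a$.

\paragraph{Geometry}
Let $\mathcal E$ be the ellipsoid of largest volume in $\W$. The \emph{volume ratio} of $X$ is
\[
\vr=\vr(X)=\big(\vol(\W)/\vol(\mathcal E)\big)^{1/d}\in[1,\sqrt d].
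\]
We call $X$ \emph{irreducible} if no subspace other than $\{0\}$ and $\R^d$ is preserved by all its linear isometries. Examples are symmetric norms (those invariant under signed permutations) and unitarily invariant matrix norms. Finally, $\tau\in[1,\sqrt d]$ is the type~2 constant of the dual norm. It is the least number such that $\E\|\sum_is_ix_i\|_*^2\le\tau^2\sum_i\|x_i\|_*^2$ for all finite sequences $x_i$, where the $s_i$ are independent uniform signs.

\subsection{Main Results}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for every $d\ge1$ and every norm on $\R^d$.
\begin{enumerate}
\item[(a)] There is a loss $f$ such that, for all $m$ and all $0<\epsilon\le c$, every $(m,\epsilon)$-learner for $f$ has a distribution $D$ on which
\[
I(w_S;S)\ge\sum_{i=1}^mI(w_S;z_i)\ge\frac{c\,d}{m\epsilon^2}
\qquad\text{and}\qquad
\ICMI\ge\frac{c\,d}{(m+d)\epsilon^2}.
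\]
\item[(b)] There is a loss $f$ such that, for all $m$ and all $0<\epsilon\le c\,\vr/\sqrt{d\ln(2d)}$, every $(m,\epsilon)$-learner for $f$ has a distribution $D$ on which
\[
I(w_S;S)\ge\sum_{i=1}^mI(w_S;z_i)\ge\ICMI\ge\frac{c\,d\,\vr^2}{m\epsilon^2}.
\]
\end{enumerate}
\end{theorem}

Learning all losses requires $m\gtrsim\epsilon^{-2}$, so part (a) improves the main bound of \cite{Liv} by a factor of order $m^5\epsilon^3\gtrsim m^{7/2}$. The next theorem shows that part (b) is sharp.

\begin{theorem}\label{thm:upper}
Let $X$ be irreducible, $0<\epsilon\le1/d$ and $m\ge C\tau^2/\epsilon^2$. Then every loss has an $(m,\epsilon)$-learner such that, for every $D$,
\[
I(w_S;S)\le\frac{C\,d\,\vr^2}{m\epsilon^2}.
\]
\end{theorem}

Combining the two theorems with \eqref{eq:order} gives the following.

\begin{corollary}\label{cor}
If $X$ is irreducible, $\epsilon\le c/d$ and $m\ge C\tau^2/\epsilon^2$, then
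\[
\mathcal I_X(m,\epsilon)\asymp\frac{d\,\vr(X)^2}{m\epsilon^2}.
\]
The same holds when $I(w_S;S)$ is replaced by any of the other quantities in \eqref{eq:order}.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\paragraph{The Euclidean case}
In Livni's setting, Theorem~\ref{thm:lower}(a) is sharp for all $\epsilon\le c$, including when $d\gg m$. This follows from the regularized exponential mechanism of \cite{GLL}, and we include the short calculation. It uses a standard fact: if $H$ is convex and continuous on $\W$, and $w$ has density proportional to $e^{-\beta H}$ on $\W$, then
\begin{equation}\label{eq:gibbs}
\E H(w)\le\min_\W H+d/\beta .
\end{equation}
To see this, translate so that $H$ has minimum $0$ at the origin. Then $\beta^d\int_\W e^{-\beta H}=\int_{\beta\W}e^{-\beta H(x/\beta)}dx$ is nondecreasing in $\beta$, and its logarithmic derivative is $d/\beta-\E H(w)$.

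\begin{proposition}[after \cite{GLL}]\label{prop}
For the Euclidean norm and $m\ge8/\epsilon^2$, every loss has an $(m,\epsilon)$-learner with $I(w_S;S)\le8d/(m\epsilon^2)$ for every $D$.
\end{proposition}

\begin{proof}
Let $\beta=4d/\epsilon$ and draw $w_S$ from $P_S\propto\exp(-\beta(L_S(w)+\epsilon|w|^2/2))$ on $B$. This law is $\beta\epsilon$-strongly log-concave. If $S$ and $S'$ differ in one example, then $\ln(dP_S/dP_{S'})$ is $2\beta/m$-Lipschitz. The logarithmic Sobolev and Talagrand inequalities \cite{BGL} give
\[
\dkl{P_S}{P_{S'}}\le\frac{(2\beta/m)^2}{2\beta\epsilon}=\frac{8d}{m^2\epsilon^2},\qquad
W_2(P_S,P_{S'})\le\sqrt{\frac{2\dkl{P_S}{P_{S'}}}{\beta\epsilon}}\le\frac2{\epsilon m}.
\]
The first bound proves the claim about information, since $I(w_S;S)\le\sum_iI(w_S;z_i\mid (z_j)_{j\ne i})$. The second bounds the expected generalization gap by $2/(\epsilon m)\le\epsilon/4$. By \eqref{eq:gibbs}, the excess risk is at most $d/\beta+\epsilon/2+\epsilon/4=\epsilon$.
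\end{proof}

Consequently, the sample size at which \eqref{eq:xr} can certify a gap of order $\epsilon$ for an accurate Euclidean learner is $\Theta(\sqrt d/\epsilon^2)$. The individual-sample bound $\frac1m\sum_i\sqrt{I(w_S;z_i)}$ of \cite{BZV} does no better. Our proof shows that it is at least $c\sqrt d/(m\epsilon)$ on the hard instance, in every norm.

\paragraph{CMI bounds}
A learner that reads only the first $\lceil8/\epsilon^2\rceil$ examples has $\CMI=O(1/\epsilon^2)$. Together with Proposition~\ref{prop} and Theorem~\ref{thm:lower}(a), this shows that the minimax CMI of Euclidean SCO is
\[
\Theta\Big(\frac1{\epsilon^2}\min\Big\{1,\frac dm\Big\}\Big)\qquad\text{for all }d\ge1,\ \epsilon\le c,\ m\ge8/\epsilon^2 .
\]
Thus conditioning helps by more than a constant factor exactly when $d\gg m$.

\paragraph{Other norms}
Corollary~\ref{cor} turns classical volume estimates into information bounds. In its range of parameters we obtain the following orders, with constants independent of $p$.
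\begin{center}
\begin{tabular}{lcc}
\hline
Norm & $\vr$ & $m\epsilon^2\,\mathcal I_X(m,\epsilon)$\\
\hline
$\ell_p^d$, $1\le p\le2$ & $1$ & $d$\\
$\ell_p^d$, $2\le p\le\infty$ & $d^{1/2-1/p}$ & $d^{2-2/p}$\\
nuclear norm on $n\times n$ matrices & $1$ & $n^2$\\
operator norm on $n\times n$ matrices & $\sqrt n$ & $n^3$\\
$\max\{\|w\|_\infty,\|w\|_1/\sqrt d\}$ & $1$ & $d$\\
\hline
\end{tabular}
\end{center}
For comparison, the method of \cite{GLLST} gives $O(d\rho/(m\epsilon^2))$, where $\rho$ is the range on $\W$ of a $1$-strongly convex function. The last norm in the table contains $\ell_\infty^{\lfloor\sqrt d\rfloor}$, which forces $\rho\gtrsim\sqrt d$. There Theorem~\ref{thm:upper} gains a factor of order at least $\sqrt d$.

\paragraph{Limits of the results}
Some restriction on $\epsilon$ is necessary in Theorem~\ref{thm:lower}(b). For $\ell_4^d$ and constant $\epsilon$, mirror descent needs $O(1)$ examples, and rounding its output costs $O(d)$ nats, while $d\,\vr^2\asymp d^{3/2}$.

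Irreducibility cannot simply be dropped from Theorem~\ref{thm:upper}. For $k=\lfloor d/\ln d\rfloor$, the space $\ell_\infty^k\oplus_2\ell_2^{d-k}$ has $\vr\le k^{k/(2d)}=O(1)$. Applying Theorem~\ref{thm:lower}(b) to its first summand nevertheless gives $\Omega(k^2/(m\epsilon^2))$. We have not resolved the following.

\begin{question}
Does Theorem~\ref{thm:upper} hold for $\epsilon>1/d$ when $m$ is large enough? Which invariant replaces $d\,\vr^2$, up to universal constants, for norms that are not irreducible?
\end{question}

\section{Technical overview}\label{sec:overview}

Both lower bounds pass through one statistic. Given $D$, a learner, and a bounded map $\xi:\Z\to\R^d$ with $\E_D\xi=0$, define
\begin{equation}\label{eq:T}
\psi(w_S)=\E\Big[\sum_{i=1}^m\xi(z_i)\,\Big|\,w_S\Big],\qquad T=\E|\psi(w_S)| .
\end{equation}
The first lemma says that a large $T$ forces information.

\begin{lemma}\label{lem:info}
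Let $M=\E\|\sum_i\xi(z_i)\xi(z_i)^\top\|_{\mathrm{op}}$, with the Euclidean operator norm.
\begin{enumerate}
\item[(a)] If $\E e^{\ip v{\xi(z)}}\le e^{|v|^2/2}$ for all $v$, then $T\le\sum_i\sqrt{2I(w_S;z_i)}$ and $M\le C(m+d)$.
\item[(b)] In all cases, $T^2\le4M\cdot\ICMI$.
\end{enumerate}
\end{lemma}

The second says that $T$ is large if the output correlates with a Lipschitz function of the unknown parameter. Allowing this function to be nonlinear lets us use distributions whose means have no explicit formula.

\begin{lemma}\label{lem:fp}
Let $(D_\theta)_{\theta\in\R^d}$ have positive densities $p_\theta$ with respect to a fixed measure, smooth in $\theta$, with uniformly bounded scores $\xi_\theta=\nabla_\theta\ln p_\theta$. Let $T(\theta)$ be the statistic \eqref{eq:T} for $D_\theta$ and $\xi_\theta$. Let $\mu:\R^d\to\R^d$ be smooth, odd and $1$-Lipschitz for $|\cdot|$. If $\theta\sim\mathcal N(0,\sigma^2I)$ and $S\sim D_\theta^m$, then every measurable $v:\W\to rB$ satisfies
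\[
\E\ip{v(w_S)}{\mu(\theta)}\le r\sigma^2\,\E T(\theta).
\]
\end{lemma}

For Theorem~\ref{thm:lower}(a), the data are Gaussians truncated to the dual ball, in coordinates given by an $M$-ellipsoid. For part (b), the data are contact points of $\W$ with its largest ellipsoid, carrying biased signs.

For the upper bound, we use the fact that the sampling error of a convex loss is almost linear on the set of near-minimizers. It then suffices to hide one average of gradients, by adding noise that is small in the dual norm. Among densities supported on $\W^\circ$, the squared first Dirichlet eigenfunction has the least Fisher information. So we need to bound the eigenvalue
\[
\lambda_1(K)=\min\Big\{\int|\nabla\varphi|^2:\ \varphi\in H_0^1(\operatorname{int}K),\ \int\varphi^2=1\Big\}.
\]
We say that $\W$ is in \emph{John position} if $\mathcal E=B$.

\begin{lemma}\label{lem:eig}
If $X$ is irreducible and $\W$ is in John position, then $\lambda_1(\W^\circ)\le Cd^2\,\vr^2$.
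\end{lemma}

\paragraph{Tools from convex geometry}
Below, $K$ and $K'$ are origin-symmetric convex bodies in $\R^d$, and $N(K,K')$ is the least number of translates of $K'$ that cover $K$. Let $G$ be a standard Gaussian vector with law $\gamma$, and let $\Phi$ be the normal distribution function. Put $h_K(x)=\max_{v\in K}\ip vx$ and $\ell(K)=\E h_K(G)$. Facts without a separate citation can be found in \cite{AGM}.
\begin{enumerate}
\item[(G1)] \emph{Regular $M$-position} \cite{Pis}. Every $K$ has an invertible linear image $\tilde K$ such that, for all $t\ge1$, each of $N(\tilde K,tB)$, $N(B,t\tilde K)$ and $N(B,t\tilde K^\circ)$ is at most $\exp(Cd/t^{3/2})$.
\item[(G2)] \emph{Santal\'o and Bourgain--Milman.} $(\vol(K)\vol(K^\circ))^{1/d}\asymp\vol(B)^{2/d}\asymp1/d$.
\item[(G3)] \emph{John.} In John position $\W^\circ\subseteq B$. Moreover, there are finitely many pairwise nonparallel $u_j\in\W^\circ$ with $|u_j|=1$, and positive probabilities $q_j$, such that $\sum_jq_ju_ju_j^\top=I/d$.
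\item[(G4)] \emph{Anderson.} For every $x$, $\vol(K\cap(x+K'))\le\vol(K\cap K')$ and $\gamma(x+K)\le\gamma(K)$. In particular, $\vol(K)\le N(K,K')\vol(K\cap K')$.
\item[(G5)] \emph{Sudakov and Urysohn.} $\ln N(K,tB)\le C\ell(K)^2/t^2$, and $\ell(K)\ge c\sqrt d\,(\vol(K)/\vol(B))^{1/d}$.
\item[(G6)] \emph{Gaussian isoperimetry.} If $a,b\ge0$ and $\gamma(K)\ge e^{-a^2/2}$, then $\gamma(K+bB)\ge\Phi(b-a)$.
\item[(G7)] \emph{The (B) theorem} \cite{CFM}. For every symmetric matrix $A$, the function $s\mapsto\ln\gamma(e^{sA}K)$ is concave.
\end{enumerate}
A linear change of coordinates does not affect the learning problem, so each proof may choose its own position for $\W$.

\subsection{Proof of Lemma~\ref{lem:info}}

Write $\xi_i=\xi(z_i)$, and let $u=u(w_S)$ be a unit vector in the direction of $\psi(w_S)$. Then $T=\sum_i\E\ip u{\xi_i}$.

For (a), Donsker--Varadhan gives $t\,\E\ip u{\xi_i}\le I(w_S;z_i)+t^2/2$ for all $t>0$. Optimizing over $t$ and summing gives the bound on $T$. Next let $V$ be a $1/2$-net of the Euclidean sphere with at most $5^d$ points. Then
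\[
\Big\|\sum_i\xi_i\xi_i^\top\Big\|_{\mathrm{op}}\le4\max_{v\in V}\sum_i\ip v{\xi_i}^2 .
\]
The sub-Gaussian assumption implies $\E e^{\ip v{\xi_i}^2/4}\le\sqrt2$. Jensen's inequality therefore gives $M\le16(d\ln5+m\ln\sqrt2)$.

For (b), let $s_i=(-1)^{U_i}$ and $Y_i=\ip u{\xi(z_i^0)-\xi(z_i^1)}$. Then $s_iY_i=\ip u{\xi_i-\xi_i'}$, where $\xi_i'=\xi(z_i^{1-U_i})$ is centered and independent of $(S,w_S)$. Hence $\sum_i\E s_iY_i=T$ and $\sum_i\E Y_i^2\le2M$. Put $\bar s_i=\E[s_i\mid w_S,z_i^0,z_i^1]$. Pinsker's inequality gives $\E\bar s_i^2\le2I(w_S;U_i\mid z_i^0,z_i^1)$. By Cauchy--Schwarz,
\[
T^2=\Big(\sum_i\E\bar s_iY_i\Big)^2\le2\,\ICMI\cdot2M .
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:fp}}

Let $\bar v(\theta)=\E[v(w_S)\mid\theta]$, and let $\psi_\theta$ be as in \eqref{eq:T}. Since the scores are bounded, we may differentiate under the integral. The Jacobian of $\bar v$ is
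\[
\E\Big[v(w_S)\sum_i\xi_\theta(z_i)^\top\,\Big|\,\theta\Big]=\E\big[v(w_S)\psi_\theta(w_S)^\top\mid\theta\big].
\]
Let $\theta'$ be a copy of $\theta$ independent of everything else, and put $\theta_t=t\theta+\sqrt{1-t^2}\,\theta'$. For $C^1$ functions $a,b$ with bounded gradients, the Gaussian covariance identity \cite{BGH} states that
\[
\operatorname{Cov}(a(\theta),b(\theta))=\sigma^2\int_0^1\E\ip{\nabla a(\theta)}{\nabla b(\theta_t)}\,dt .
\]
Apply it to corresponding coordinates of $\bar v$ and $\mu$, and sum. Since $\mu$ is odd, $\E\mu(\theta)=0$. Its Jacobian $J_\mu$ has operator norm at most $1$, so
\[
\E\ip{v(w_S)}{\mu(\theta)}=\sigma^2\int_0^1\E\big[v(w_S)^\top J_\mu(\theta_t)\,\psi_\theta(w_S)\big]dt\le r\sigma^2\,\E T(\theta).
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

In both parts we choose a radius $r$ that depends only on $X$, and set
\[
Q=\W\cap rB,\qquad \Z=\W^\circ,\qquad f(w,z)=\frac12\Big(\min_{v\in Q}\|w-v\|-\ip wz\Big).
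\]
This loss is convex and $1$-Lipschitz. Let $v(w)$ be a measurable choice of a $\|\cdot\|$-nearest point of $Q$. Then $f(w,z)\ge-\frac12\ip{v(w)}z$, with equality for $w\in Q$. Thus $\min_\W L_D=-\frac12h_Q(\E_Dz)$, and every $(m,\epsilon)$-learner satisfies
\begin{equation}\label{eq:acc}
\E\ip{v(w_S)}{\E_Dz}\ge h_Q(\E_Dz)-2\epsilon\qquad\text{for every }D.
\end{equation}

\subsection{Part (a)}

Choose coordinates in which $\W^\circ/\sqrt d$ satisfies the bounds of (G1). Let $r=1/\sqrt d$ and $K=\W^\circ\cap\sqrt dB$. By (G4), $\vol(K)\ge e^{-Cd}\vol(\sqrt dB)$ and $\vol(Q)\ge e^{-Cd}\vol(B/\sqrt d)$. Then (G2) gives
\begin{equation}\label{eq:vols}
\vol(K)\ge c^d,\qquad\vol(Q^\circ)\le C^d .
\end{equation}

Define
\[
\Lambda(\theta)=\ln\int_Ke^{\ip\theta z-|z|^2/2}dz,\qquad p_\theta(z)=e^{\ip\theta z-|z|^2/2-\Lambda(\theta)}\quad(z\in K).
\]
The distribution $D_\theta$ has mean $\mu(\theta)=\nabla\Lambda(\theta)$, covariance $\nabla^2\Lambda(\theta)$ and score $z-\mu(\theta)$. It is $1$-strongly log-concave, so its Poincar\'e inequality \cite{BGL} gives $0\prec\nabla^2\Lambda\preceq I$. Therefore $\mu$ is injective and $1$-Lipschitz, and it is odd by symmetry. The score is sub-Gaussian, because for every $x$,
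\[
\ln\E_{D_\theta}e^{\ip x{z-\mu(\theta)}}=\Lambda(\theta+x)-\Lambda(\theta)-\ip x{\nabla\Lambda(\theta)}\le|x|^2/2 .
\]

We next show that $\mu$ does not shrink volumes by much. Suppose $|\theta|\le\sqrt d$. The density $p_\theta$ is proportional to $e^{-|z-\theta|^2/2}$, which lies in $[e^{-2d},1]$ on $K$. By \eqref{eq:vols}, $p_\theta\le C^d$, so $D_\theta$ has differential entropy at least $-d\ln C$. Gaussians maximize entropy for a given covariance, and hence
\[
\det\nabla^2\Lambda(\theta)\ge c^d\qquad\text{for }|\theta|\le\sqrt d .
\]
Now let $\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le1/2$. Its density is at most $\sigma^{-d}$. The change of variables $\theta\mapsto\mu(\theta)$ and \eqref{eq:vols} give, for $t>0$,
\[
\P\big(|\theta|\le\sqrt d,\ h_Q(\mu(\theta))\le t\sigma\big)\le(c\sigma)^{-d}\,\vol(t\sigma Q^\circ)\le(Ct)^d .
\]
Fix a universal $t>0$ for which this is at most $1/4$. Markov's inequality gives $\P(|\theta|>\sqrt d)\le\sigma^2\le1/4$. It follows that $\E h_Q(\mu(\theta))\ge t\sigma/2$.

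Assume $\epsilon\le t/12$ and take $\sigma=6\epsilon/t$. Averaging \eqref{eq:acc} over $\theta$ gives $\E\ip{v(w_S)}{\mu(\theta)}\ge\epsilon$. By Lemma~\ref{lem:fp}, some $\theta$ has
\[
T(\theta)\ge\frac\epsilon{r\sigma^2}\ge\frac{c\sqrt d}\epsilon .
\]
For this $D_\theta$, Lemma~\ref{lem:info} and Cauchy--Schwarz give
\[
\sum_iI(w_S;z_i)\ge\frac{T(\theta)^2}{2m}\ge\frac{cd}{m\epsilon^2},\qquad
\ICMI\ge\frac{T(\theta)^2}{C(m+d)}\ge\frac{cd}{(m+d)\epsilon^2}.
\]
\hfill$\square$

\subsection{Part (b)}

Put $\W$ in John position. To choose $r$, let
\[
\kappa=\sup_{r>0}\frac{\ell(\W\cap rB)^2}{d\,r}\in(0,\infty).
\]
By (G4) and (G5), for every $r>0$,
\[
\vol(\W\cap rB)\le e^{Cd\kappa/r}\,\vol\big(\W\cap\tfrac r2B\big).
\]
Applying this at $r=2\kappa,4\kappa,8\kappa,\dots$ gives $\vol(\W)\le e^{Cd}\vol(\kappa B)$, so $\kappa\ge c\,\vr$. We may therefore fix $r$ so that $\ell=\ell(Q)$ satisfies
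\begin{equation}\label{eq:width}
\ell^2/r\ge c\,d\,\vr,\qquad\ell\ge c\sqrt d\,\vr .
\end{equation}
The second inequality follows from the first because $\ell\le r\sqrt d$.

Take $u_j,q_j$ from (G3). To sample from $D_\theta$, draw $j$ with probability $q_j$, draw a sign $s$ with mean $\tanh\ip\theta{u_j}$, and return $z=su_j$. The score is
\[
\xi_\theta(su_j)=\big(s-\tanh\ip\theta{u_j}\big)u_j .
\]
The mean of $D_\theta$ is $\mu(\theta)/d$, where $\mu(\theta)=d\sum_jq_ju_j\tanh\ip\theta{u_j}$. This map is odd, and $0\preceq J_\mu\preceq I$ by (G3).

The identity in (G3) also implies $|d\sum_jq_ja_ju_j|^2\le d\sum_jq_ja_j^2$ for all scalars $a_j$. Since $|\tanh x-x|\le|x|^3/3$, for $\theta\sim\mathcal N(0,\sigma^2I)$ we get $\E|\mu(\theta)-\theta|^2\le2d\sigma^6$. Hence
\[
\E h_Q(\mu(\theta))\ge\sigma\ell-r\sqrt{2d}\,\sigma^3 .
\]
Take $\sigma=6\epsilon d/\ell$. By \eqref{eq:width}, the ratio of the second term to the first is
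\[
\frac{36\sqrt2\,\epsilon^2d^{5/2}r}{\ell^3}\le\frac{C\epsilon^2d}{\vr^2}\le\frac12,
\]
provided the constant in the hypothesis on $\epsilon$ is small enough. Thus $\E h_Q(\mu(\theta)/d)\ge3\epsilon$, and \eqref{eq:acc} gives $\E\ip{v(w_S)}{\mu(\theta)}\ge\epsilon d$. By Lemma~\ref{lem:fp} and \eqref{eq:width}, some $\theta$ has
\[
T(\theta)\ge\frac{\epsilon d}{r\sigma^2}=\frac{\ell^2}{36\,r\,d\,\epsilon}\ge\frac{c\,\vr}\epsilon .
\]

Fix this $\theta$. The score is centered with $\E|\xi_\theta|^2\le1$, so $T(\theta)^2\le m$. After decreasing the constant in the hypothesis on $\epsilon$ once more, this forces $m\ge d\ln(2d)$.

For independent $d\times d$ matrices $0\preceq A_i\preceq I$, the matrix Chernoff inequality \cite[Theorem~5.1.1]{Tro} gives $\E\|\sum_iA_i\|_{\mathrm{op}}\le2\|\sum_i\E A_i\|_{\mathrm{op}}+\ln d$. We apply it to $A_i=z_iz_i^\top$, whose mean is $I/d$. Since $\xi_\theta(z)\xi_\theta(z)^\top\preceq4zz^\top$, we obtain $M\le4(2m/d+\ln d)\le12m/d$. Lemma~\ref{lem:info}(b) now gives
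\[
\ICMI\ge\frac{d\,T(\theta)^2}{48m}\ge\frac{c\,d\,\vr^2}{m\epsilon^2}.
\]
The remaining inequalities are in \eqref{eq:order}.\hfill$\square$

\begin{remark}[Livni's quadratic loss]
The same lemmas apply to $f(w,z)=|w-z|^2$ on $B\times\{\pm1/\sqrt d\}^d$. Let $\sqrt d\,z$ have independent coordinates with mean vector $\mu(\theta)=(\tanh\theta_j)_j$. The score $\sqrt d\,z-\mu(\theta)$ satisfies the hypothesis of Lemma~\ref{lem:info}(a), by Hoeffding's lemma. Take $v(w)=w/|w|$, with $v(0)=0$, so that $\ip{v(w)}\mu\ge|\mu|-2|\sqrt d\,w-\mu|$. For $\sigma=C\sqrt\epsilon\le1$, accuracy gives
\[
\E\ip{v(w_S)}{\mu(\theta)}\ge c\sigma\sqrt d-2\sqrt{d\epsilon}\ge\sqrt{d\epsilon}.
\]
Hence $\sum_iI(w_S;z_i)\ge cd/(m\epsilon)$ for some $\theta$. This extends the tight bound of \cite{FLT} for this loss to individual examples.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}

Throughout this section $\W$ is in John position. The largest ellipsoid is unique, so the isometries of $X$ are orthogonal and also preserve $\W^\circ$. A symmetric matrix that commutes with all of them has invariant eigenspaces. By irreducibility, it is a multiple of the identity.

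\subsection{Proof of Lemma~\ref{lem:eig}}

Let $\tilde K$ be the image of $\W^\circ$ given by (G1), and put $K_0=\sqrt d\,\tilde K$. Then $\vol(K_0)\le C^d$. Let $K=a\W^\circ$, with $a$ chosen so that $\vol(K)=\vol(K_0)$. By (G2), $\vol(\W^\circ)^{1/d}\ge c/(\sqrt d\,\vr)$, so $a\le C\sqrt d\,\vr$. Since $\lambda_1(\W^\circ)=36a^2\lambda_1(6K)$, it suffices to show that $\lambda_1(6K)\le Cd$.

\paragraph{Step 1: a small-ball estimate.}
Let $F(t)=-\ln\gamma(tK_0)$, a nonincreasing function. We claim that
\begin{equation}\label{eq:small}
F(t)\le Cd\,t^{-6}\qquad\text{for all }t\ge1 .
\end{equation}
We have $\gamma(\sqrt dB)\ge1/2$. So (G1) and (G4) give $F(1)\le C_0d$ for a universal $C_0\ge2$.

If $b^2\ge2F(t)$, then $\gamma(tK_0+bB)\ge1/2$ by (G6). This set is covered by $N(bB,tK_0)$ translates of $2tK_0$. Provided $b\le t\sqrt d$, (G4) and (G1) yield
\begin{equation}\label{eq:rec}
F(2t)\le\ln2+Cd\Big(\frac b{t\sqrt d}\Big)^{3/2}.
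\end{equation}
Put $n_j=C_0d\,64^{-j}$, and let $J\ge0$ be the largest index with $n_J\ge2$. For a sufficiently large universal $t_0\ge\sqrt{2C_0}$, we show by induction that $F(2^jt_0)\le n_j$ for $0\le j\le J$. The case $j=0$ follows from $F(1)\le C_0d$. For $j<J$, apply \eqref{eq:rec} with $t=2^jt_0$ and $b=\sqrt{2n_j}$. Then $b/(t\sqrt d)=16^{-j}\sqrt{2C_0}/t_0\le1$, and
\[
F(2^{j+1}t_0)\le\ln2+Cd\,64^{-j}\big(\sqrt{2C_0}/t_0\big)^{3/2}\le\tfrac12n_{j+1}+\tfrac12n_{j+1}.
\]
By monotonicity, \eqref{eq:small} follows for $1\le t\le t_*:=2^Jt_0$.

For larger $t$, note that $t_*^6\le Cd$ and $F(t_*)\le n_J<128$. A symmetric convex body that does not contain $\delta B$ lies in a slab of Gaussian measure less than $\delta$. So $t_*K_0\supseteq\delta B$ for $\delta=e^{-128}$. For $s\ge1$ we then have $st_*K_0\supseteq t_*K_0+(s-1)\delta B$, and (G6) gives
\[
F(st_*)\le-\ln\Phi\big((s-1)\delta-16\big)\le Cs^{-6}\le Cd\,(st_*)^{-6}.
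\]
This proves \eqref{eq:small}.

\paragraph{Step 2: passing to the symmetric position.}
We use the (B) theorem to compare positions, as in \cite{Bob}. Since $K$ and $K_0$ have equal volume, $K_0=Oe^AK$ with $O$ orthogonal and $A$ symmetric of trace zero. For $t>0$, the matrix $\int_{tK}xx^\top d\gamma$ commutes with the isometries of $X$, so it is scalar. Therefore
\[
\frac{d}{ds}\gamma(e^{sA}tK)\Big|_{s=0}=-\int_{tK}x^\top Ax\,d\gamma=0 .
\]
By (G7), $s=0$ is a maximum. Hence
\begin{equation}\label{eq:smallK}
\gamma(tK)\ge\gamma(tK_0)\ge\exp(-Cd\,t^{-6})\qquad\text{for all }t\ge1 .
\end{equation}

\paragraph{Step 3: confining Brownian motion.}
Let $(Y_t)$ be a standard Brownian motion in $\R^d$ started at $0$. We control its values at integer times and its bridges separately.

By \eqref{eq:smallK} and Gaussian concentration, the body $K'=K\cap R\sqrt dB$ has $\gamma(K')\ge e^{-Cd}$ for a large universal $R$. For $x\in K'$, symmetry gives
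\[
\gamma(K'-x)=e^{-|x|^2/2}\int_{K'}\cosh\ip xy\,d\gamma(y)\ge e^{-Cd}.
\]
Thus $Y_1,\dots,Y_n$ all lie in $K'$ with probability at least $e^{-Cdn}$.

A Brownian bridge on $[0,1]$ has the L\'evy--Ciesielski expansion
\[
\sum_{j\ge0}\ \sum_{0\le k<2^j}2^{-j/2-1}\,\chi_{jk}(t)\,G_{jk}.
\]
Here the $G_{jk}$ are independent standard Gaussian vectors, and $\chi_{jk}$ is the tent function of height $1$ on $[k2^{-j},(k+1)2^{-j}]$. If $G_{jk}\in2^{j/4}K$ for all $j,k$, then the bridge stays in $4K$, because $\frac12\sum_j2^{-j/4}<4$. By \eqref{eq:smallK}, this event has probability at least
\[
\exp\Big(-Cd\sum_{j\ge0}2^j\,2^{-3j/2}\Big)\ge e^{-Cd}.
\]
On each unit interval, $Y$ is the linear interpolation of its endpoints plus a bridge. The bridges are independent of each other and of the endpoints. So $Y$ stays in $5K$ up to time $n$ with probability at least $e^{-Cdn}$.

On the other hand, the spectral expansion of the Dirichlet heat kernel bounds the probability of staying in $\operatorname{int}(6K)$ by $C_Ke^{-\lambda_1(6K)n/2}$, where $C_K$ does not depend on $n$. Letting $n\to\infty$ gives $\lambda_1(6K)\le Cd$.\hfill$\square$

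\subsection{The noise}

By (G3), $G$ has the law of $\sum_j\sqrt{dq_j}\,g_ju_j$ for independent standard normal $g_j$. Conditioning on the $|g_j|$ and using the definition of $\tau$ gives the first bound below. The second follows from Urysohn's inequality (G5):
\begin{equation}\label{eq:tau}
\ell(\W)=\E\|G\|_*\le\tau\sqrt d,\qquad\vr\le C\tau .
\end{equation}

\begin{lemma}\label{lem:noise}
There is a random vector $\zeta$ with $\E\|\zeta\|_*\le2$ such that
\[
\dkl{\zeta+x}{\zeta}\le Cd\,\vr^2|x|^2\qquad\text{whenever }|x|\le1/(\tau^2d).
\]
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be the first Dirichlet eigenfunction of $\W^\circ$, normalized in $L^2$ and extended by zero. It is unique, and hence invariant under the isometries. Therefore $\int\nabla\varphi\nabla\varphi^\top=(\lambda_1(\W^\circ)/d)I$, and Lemma~\ref{lem:eig} gives
\begin{equation}\label{eq:hell}
\int\big(\varphi(y-x)-\varphi(y)\big)^2dy\le\int\ip{\nabla\varphi}x^2\le Cd\,\vr^2|x|^2 .
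\end{equation}
Let $\zeta=\zeta_0+sG$, where $\zeta_0$ has density $\varphi^2$, $G$ is independent of $\zeta_0$, and $s=1/(\tau\sqrt d)\le1$. By \eqref{eq:tau}, $\E\|\zeta\|_*\le2$.

Let $\varrho$ be the likelihood ratio of $\zeta+x$ with respect to $\zeta$. We have $(\sqrt\varrho+1)^2\le8+2(\sqrt\varrho-1)^2$ and $|\sqrt\varrho-1|\le|\varrho-1|$. With expectations under the law of $\zeta$, it follows that
\[
\dkl{\zeta+x}\zeta\le\E(\varrho-1)^2\le8\,\E(\sqrt\varrho-1)^2+2\,\E(\varrho-1)^4 .
\]
Both expectations on the right are $f$-divergences, which do not increase when independent noise is added. The first is at most its value for the pair $(\zeta_0+x,\zeta_0)$, which is bounded in \eqref{eq:hell}. The second is at most its value for $(sG+x,sG)$. This value is $\E(e^{bg-b^2/2}-1)^4\le Cb^4$, where $g$ is standard normal and $b=|x|/s\le1$. Finally, $|x|\le s^2$ implies $b^4\le|x|^2$.
\end{proof}

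\subsection{The learner}

Fix $0<\eta\le1/d$ and $m\ge32\tau^2/\eta^2$. Put $\beta=d/\eta$, so that $m\ge32\beta$. The learner draws $\zeta$ from Lemma~\ref{lem:noise}, independently of $S$. It then outputs $w_S$ with density on $\W$ proportional to
\[
\exp\big(-\beta\,(L_S(w)+\eta\ip\zeta w)\big).
\]
We will show, for every $D$, that
\begin{equation}\label{eq:goal}
\E\Delta_D(w_S)\le C_1\eta,\qquad I(w_S;S)\le\frac{Cd\,\vr^2}{m\eta^2},
\end{equation}
with a universal $C_1\ge1$. The theorem follows by taking $\eta=\epsilon/C_1$.

\paragraph{Splitting the loss.}
Fix $D$ and a minimizer $w^\star$ of $L_D$ on $\W$. Subdifferentiation commutes with expectation \cite{RW}. So the optimality condition provides a measurable choice $g(z)\in\partial f(w^\star,z)$ with $\ip{\E g}{w-w^\star}\ge0$ for all $w\in\W$. Note that $|g(z)|\le\|g(z)\|_*\le1$. For $w\in\W$ define
\[
b_z(w)=f(w,z)-f(w^\star,z)-\ip{g(z)}{w-w^\star}.
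\]
Then $0\le b_z(w)\le4$ and $\E_zb_z(w)\le\Delta_D(w)$. Put
\[
y=\eta\zeta+\frac1m\sum_ig(z_i)-\E g,\qquad R_S(w)=\frac1m\sum_ib_{z_i}(w)-\E_zb_z(w).
\]
Up to a term that does not depend on $w$, the learner's objective $L_S(w)+\eta\ip\zeta w$ equals
\begin{equation}\label{eq:split}
\Delta_D(w)+\ip y{w-w^\star}+R_S(w).
\end{equation}
Let $P_{S,y}$ be the law of $w_S$ given $(S,y)$. Let $P'_y$ be the law obtained by deleting $R_S$ from \eqref{eq:split}, and draw $w'\sim P'_y$. These objects serve only the analysis, and the learner need not know them.

\paragraph{The linear part.}
Let $I_0=I(y;S)$. Given $z_1,\dots,z_{i-1}$, the vector $y$ is obtained from $\eta\zeta+g(z_i)/m$ by adding an independent vector. Also $|g(z)|/(m\eta)\le\eta/\tau^2\le1/(\tau^2d)$. The chain rule, data processing and Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:I0}
I(w';S)\le I_0\le m\,\E_z\,D_{KL}\Big(\zeta+\frac{g(z)}{m\eta}\,\Big\|\,\zeta\Big)\le\frac{Cd\,\vr^2}{m\eta^2}.
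\end{equation}
Symmetrization gives $\E\|y\|_*\le2\eta+2\tau/\sqrt m\le3\eta$.

\paragraph{The remainder.}
For fixed $w$, the variable $b_z(w)$ lies in $[0,4]$ and has variance at most $4\Delta_D(w)$. We have $8\beta/m\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
\[
\E\exp\big(\pm2\beta R_S(w)\big)\le\exp\big(16\beta^2\Delta_D(w)/m\big).
\]
By Donsker--Varadhan, every random $u\in\W$ jointly distributed with $S$ satisfies
\begin{equation}\label{eq:rem}
|\E R_S(u)|\le\frac{I(u;S)}{2\beta}+\frac{8\beta}m\,\E\Delta_D(u).
\end{equation}

\paragraph{Combining the bounds.}
Write $I=I(w_S;S)$. We have $I\le I_0+I(w_S;S\mid y)\le I_0+\E\dkl{P_{S,y}}{P'_y}$. Adding the nonnegative reverse divergence cancels the normalizing constants, and gives
\begin{equation}\label{eq:I}
I\le I_0+\beta\big(\E R_S(w')-\E R_S(w_S)\big).
\end{equation}
In particular, $I$ is finite.

The function \eqref{eq:split} is convex and vanishes at $w^\star$. The same is true after deleting $R_S$. Applying \eqref{eq:gibbs} to both functions, and using $\|w-w^\star\|\le2$, gives
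\[
\E\Delta_D(w')\le7\eta,\qquad\E\Delta_D(w_S)\le7\eta+|\E R_S(w_S)| .
\]
Since $8\beta/m\le1/4$, the second inequality and \eqref{eq:rem} imply
\begin{equation}\label{eq:risk}
\E\Delta_D(w_S)\le10\eta+I/\beta .
\end{equation}
Now apply \eqref{eq:rem} to both terms in \eqref{eq:I}:
\[
I\le I_0+\frac{I_0+I}2+\frac{8\beta^2}m\Big(17\eta+\frac I\beta\Big)\le\frac32I_0+\frac34I+\frac{136\,d^2}{m\eta}.
\]
Rearranging, and using \eqref{eq:I0} and $d\eta\le1$, proves the information bound in \eqref{eq:goal}. That bound and \eqref{eq:tau} give
\[
\frac I\beta\le C\eta\,\frac{\vr^2}{m\eta^2}\le C\eta .
\]
Substituting into \eqref{eq:risk} proves the risk bound in \eqref{eq:goal}.\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
\bibitem{ADHLR} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni and D.~M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML, 2024. arXiv:2402.09327.
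\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Bob} S.~Bobkov. On Milman's ellipsoids and $M$-position of convex bodies. \emph{Contemp. Math.} 545, 2011.
\bibitem{BGH} S.~Bobkov, F.~G\"otze and C.~Houdr\'e. On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7, 2001.
\bibitem{BZV} Y.~Bu, S.~Zou and V.~Veeravalli. Tightening mutual information-based bounds on generalization error. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.
\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CWZ} T.~T. Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{CLY} D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
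\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.
\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 2004.
\bibitem{FLT} V.~Feldman, X.~Lyu and K.~Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
\bibitem{GLL} S.~Gopi, Y.~T. Lee and D.~Liu. Private convex optimization via exponential mechanism. COLT, 2022. arXiv:2203.00263.
\bibitem{GLLST} S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen and K.~Tian. Private convex optimization in general norms. SODA, 2023. arXiv:2207.08347.
\bibitem{GN} M.~A. Gunes and A.~Naor. The separation modulus of unitarily invariant matrix norms. Preprint, 2025.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. STOC, 2010.
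\bibitem{KMS} G.~Kamath, A.~Mouzakis and V.~Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.
\bibitem{KL} J.~Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116, 1993.
\bibitem{LL} W.~V. Li and W.~Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27, 1999.
\bibitem{Liv} R.~Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023. arXiv:2302.04925.
\bibitem{LT} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC, 2025.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{Naor} A.~Naor. \emph{Extension, Separation and Isomorphic Reverse Isoperimetry}. Memoirs of the EMS, 2024.
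\bibitem{Pis} G.~Pisier. A new approach to several results of V.~Milman. \emph{J. Reine Angew. Math.} 393, 1989.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. \emph{Stochastics} 7, 1982.
\bibitem{SZ} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
\bibitem{Tro} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{VHADLR} S.~Voitovych, M.~Haghifam, I.~Attias, G.~K. Dziugaite, R.~Livni and D.~M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.
\bibitem{XR} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\bibitem{Yue} H.~Yueksel. An accuracy--information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.
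\end{thebibliography}

\end{document}
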